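# Tight Complexity Bounds for the DIRECT Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

DIRECT is a standard method for optimizing a Lipschitz function whose Lipschitz constant is unknown. It has been known to converge since 1993, but the number of function evaluations it needs has not been determined. We determine this number by adapting an argument developed for multi-start local search. Grid search finds an $\varepsilon$-optimal point of an $L$-Lipschitz function of $d$ variables with about $N=(L/\varepsilon)^d$ evaluations. We prove that, in the worst case, the original DIRECT algorithm needs $2^{\Theta(N)}$ evaluations and its tie-breaking variants need $\Theta(N^2)$. We also give matching bounds on the effect of the algorithm's margin parameter, and rates for functions with a non-degenerate maximum. Finally, we modify the algorithm so that it needs $O(\sigma\log\sigma)$ evaluations, where $\sigma$ is the classical instance-dependent bound for a known Lipschitz constant, and we show that no algorithm can avoid the logarithmic factor.

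## 1. Introduction

Lipschitz optimization methods split the domain into cells and refine the cell with the largest upper bound on the target function. The bound requires a Lipschitz constant, which is rarely available. The DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993) therefore refines, in each round, every cell whose bound is the largest for *some* value of the constant. A cell is skipped if its bound does not exceed the best observed value by a small margin.

The algorithm is widely used, and two of its weaknesses are well documented: it can spend many evaluations near a suboptimal peak, and it can be slow to reach high accuracy (Sergeyev & Kvasov, 2006; Liu, Yang, Zhang, & Zeng, 2017; Jones & Martins, 2021). It has not been known how large these effects can be, or even whether DIRECT matches grid search in the worst case.

Our approach comes from the MetaMax strategies of György and Kocsis (2011), which allocate steps to local search instances whose convergence rate is known up to a constant. Their analysis separates two questions. Progress is guaranteed because each round serves every value of the constant. The cost of a round is the number of corners of a convex hull. This number is at most linear in the round index, and it is logarithmic when the values are separated from the best one by a gap. We show that the margin of DIRECT acts as such a gap. We then use the first observation in reverse to obtain lower bounds: an algorithm that serves every constant must also do the work that the useless constants ask for.

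Let $N=(L/\varepsilon)^d$, and let $\eta$ be the ratio of the margin to the range of the function. For fixed $d$, we obtain the following orders for the worst-case number of evaluations.

| | all $L$-Lipschitz functions | relative margin at least $\eta$ |
|---|---|---|
| original DIRECT | $2^{\Theta(N)}$ | $\min\{N\eta^{-d},\,2^{\Theta(N)}\}$ |
| DIRECT with tie-breaking | $N^2$ | $N\min\{N,\ln(2/\eta)\}$ |

Thus the worst-case errors after $n$ evaluations are of order $L(\ln n)^{-1/d}$ and $Ln^{-1/(2d)}$, compared with $Ln^{-1/d}$ for a grid. A positive margin restores the rate of grid search, but it also limits DIRECT to essentially the rate of grid search on smooth functions. We give a schedule of constants that has neither defect.

Section 2 reviews earlier work, and Section 3 defines the algorithms. DIRECT is analyzed in Section 4, with upper bounds in Section 4.1, lower bounds in Section 4.2, and rates for a fixed function in Section 4.3. Section 5 presents the new schedule and proves its optimality. Section 6 concludes.

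## 2. Related Work

Jones et al. (1993) showed that the points sampled by DIRECT become dense. Finkel and Kelley (2004, 2006) studied its cluster points and its sensitivity to adding a constant to the function. Variants that divide only one of several tied cells were proposed by Gablonsky and Kelley (2001) and Jones (2001).

Munos (2011) gave finite-time bounds for SOO, a relative of DIRECT with a different selection rule and a limit on the depth. Al-Dujaili, Suresh, and Sundararajan (2016) extended upper bounds of this type to a framework that includes DIRECT. Our bounds on the number of *rounds* use the same counting argument, and we do not claim it as new. Malherbe and Vayatis (2017) and Fourati, Kharrat, Aggarwal, and Alouini (2025) list the rate of DIRECT as unknown. We know of no earlier lower bound for it beyond the bound of order $N$ that holds for all algorithms.

When the Lipschitz constant is known, the cost of optimizing a given function is bounded by the integral $\sigma$ defined in (2) below. This is due to Hansen, Jaumard, and Lu (1991) for $d=1$, and to Bachoc, Cesari, and Gerchinovitz (2021) in general. The latter also show that $\sigma$ nearly characterizes the cost of certifying the answer (see also Zhao, 2026).

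For an unknown constant, Horn (2006) and Malherbe and Vayatis (2017) obtain rates under growth conditions on the function. SequOOL (Bartlett, Gabillon, & Valko, 2019) adapts to more general smoothness at the cost of logarithmic factors, and its error bound at a non-degenerate maximum is $e^{-\Omega(n/\ln n)}$. These guarantees are stated for classes of functions. The bound of Section 5 is in terms of $\sigma$ itself, holds for every Lipschitz function and accuracy, and has a matching lower bound.

## 3. Preliminaries

We maximize a function $f$ on $[0,1]^d$ that is Lipschitz in the maximum norm $\|\cdot\|$. Write $f^*=\max f$, $\Delta(x)=f^*-f(x)$, and $\operatorname{osc}(f)=\max f-\min f$. Let $T(f,\varepsilon)$ be the number of evaluations up to the first point with $\Delta\le\varepsilon$, and let $e_n$ be the smallest value of $\Delta$ among the first $n$ evaluations.

We write $X\lesssim Y$ if $X\le c^dY$ for an absolute constant $c$. In statements about a fixed function, the constants in $O$, $\Omega$, and $\Theta$ may depend on the function and on the algorithm.

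A *$k$-cube* is one of the $3^{dk}$ closed cubes of the regular grid with side $3^{-k}$. DIRECT maintains a partition of the domain into boxes called *cells*. The evaluated points are exactly the centers of the current cells, and $f(C)$ denotes the value at the center of $C$. A cell has *depth* $k$ if its longest side is $3^{-k}$.

To *divide* a cell, choose a non-empty ordered set of its longest sides. Trisect the cell along the first of them, trisect the middle part along the second, and so on, evaluating the new centers. This costs between $2$ and $2d$ evaluations. All sides of a cell of depth $k$ are therefore $3^{-k}$ or $3^{-k-1}$.

The *size* $s(C)$ is either the longest side or the Euclidean diagonal divided by $\sqrt d$, with one convention used throughout a run. In both cases the size is a non-decreasing function of the volume, there are at most $d$ sizes per depth, and a cell of depth $k$ satisfies

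$$3^{-k-1}<s(C)\le3^{-k},\qquad (s(C)/3)^d\le\operatorname{vol}(C)\le s(C)^d. \tag{1}$$

For a constant $K$, the optimistic estimate of a cell is $U_K(C)=f(C)+Ks(C)$. The algorithm is given in Figure 1.

> **Parameter:** $\theta\in[0,1]$.
>
> **Initialization:** Start with the single cell $[0,1]^d$ and evaluate its center.
>
> For each round $r=1,2,\dots$
>
> (a) Let $\hat f_{r-1}$ be the best value so far, and set $b_r=\hat f_{r-1}+\theta|\hat f_{r-1}|$.
>
> (b) Call a cell $C$ *potentially optimal* if, for some $K>0$, it maximizes $U_K$ over the current cells and $U_K(C)\ge b_r$.
>
> (c) **DIRECT-all:** divide every potentially optimal cell. **DIRECT-one:** among the potentially optimal cells, divide one of each size.

Figure 1: The two forms of DIRECT.

The choices left open may be made by any deterministic rule based on the observed values, and our results hold for every such rule. The algorithm of Jones et al. (1993) is an instance of DIRECT-all. Those of Gablonsky and Kelley (2001) and Jones (2001) are instances of DIRECT-one. We write $n_r$ for the number of evaluations after $r$ rounds, which is also the number of cells. Since $\theta\le1$, we always have $b_r\le f^*+\theta|f^*|$.

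Let $0<\varepsilon\le L$, $N=(L/\varepsilon)^d$, and $\eta\in[0,1]$. Define $W_{\rm all}$ and $W_{\rm one}$ as the supremum of $T(f,\varepsilon)$ over the $L$-Lipschitz functions whose run satisfies
$$\theta|\hat f_r|\ge\eta\operatorname{osc}(f)\quad\text{for all }r\ge0.$$
For $\eta=0$ this is no restriction, and we read $1/\eta$ as $\infty$. For $\eta>0$ we assume $\theta>0$.

The instance-dependent benchmark is

$$\sigma=\sigma(f,\varepsilon)=\int_{[0,1]^d}\left(\frac{L}{\Delta(x)+\varepsilon}\right)^d dx. \tag{2}$$

Whenever $\sigma$ is used, $L$ is the smallest Lipschitz constant of $f$ and $\varepsilon\le L$, so that $2^{-d}\le\sigma\le N$.

The following elementary facts are proved in Appendix A.

**Lemma 1** *In any sequence of divisions, the following hold.*

*(a) Any two cells ever created are nested or have disjoint interiors, and distinct nested cells differ in volume by a factor of at least 3. Fewer than $3^{dk}$ cells of depth less than $k$ are created.*

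*(b) Dividing a cell of depth $h$ creates cells with all sides at least $3^{-h-1}$. The center of a cell with all sides at least $3^{-k}$ is the center of a $k$-cube.*

*(c) A $k$-cube that has not been divided lies in a current cell of depth at most $k$. No point of it, except possibly its center, has been evaluated.*

## 4. The Complexity of DIRECT

### 4.1 Upper Bounds

Lemma 2 makes precise the sense in which a round serves every constant, and Lemma 3 bounds the work needed by a correct constant. Lemma 4 limits the length of a round. Theorem 5 combines them. Lemmas 2 and 4 hold for any bounded function.

**Lemma 2** *Let $K>0$ and $u\ge b_r$. If some cell has $U_K\ge u$ at the start of round $r$, then the round divides a cell with $U_K\ge u$. Moreover, every round divides a cell of the largest size, and after $3^{dk}$ rounds all cells have depth at least $k$.*

**Proof** A maximizer of $U_K$ is potentially optimal. All potentially optimal cells of one size have the same value, so a maximizer of $U_K$ is divided. For large $K$ the maximizers have the largest size and satisfy $U_K\ge b_r$. The last claim now follows from Lemma 1(a). □

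**Lemma 3** *Call a cell critical if $U_{6L}(C)\ge f^*+\varepsilon$. Any sequence of divisions creates at most $34^d\sigma$ critical cells. Until an $\varepsilon$-optimal point is evaluated, $\max_CU_K(C)\ge f^*+\varepsilon$ for all $K\in[3L,6L]$, and so the maximizers are critical.*

**Proof** By (1), every point of $C$ is within $\frac32s(C)$ of its center. If $C$ is critical, then $\Delta(x)+\varepsilon\le7.5Ls(C)$ for all $x\in C$, and hence
$$\frac1{\operatorname{vol}(C)}\le\left(\frac{22.5L}{\Delta(x)+\varepsilon}\right)^d.$$
For almost every $x$, the cells containing $x$ are nested. By Lemma 1(a), the sum of $1/\operatorname{vol}(C)$ over the critical ones is at most $3/2$ times the right-hand side. The integral of this sum is the number of critical cells, which proves the first claim.

For the second claim, let $C$ contain a maximizer of $f$ and have center $z$. Then $\varepsilon<\Delta(z)\le\frac32Ls(C)$, so $U_K(C)\ge f^*+\Delta(z)>f^*+\varepsilon$. □

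The next lemma is the counterpart of Lemma 5 of György and Kocsis (2011).

**Lemma 4** *If $C$ is divided in round $r$, and $C'$ has the largest size at the start of that round, then*
$$s(C)\,(b_r-f(C'))\ge s(C')\,(b_r-f(C)). \tag{3}$$
*In particular, if $\theta|\hat f_{r-1}|\ge\eta\operatorname{osc}(f)>0$, then $s(C)\ge\eta s(C')/2$.*

**Proof** Write $s,s'$ for the sizes, $\gamma=b_r-f(C)$, and $\gamma'=b_r-f(C')$. For some $K>0$ we have $Ks\ge\gamma$ and $Ks-\gamma\ge Ks'-\gamma'$. Therefore
$$\gamma'\ge\gamma+K(s'-s)\ge\gamma s'/s,$$
which is (3). With $\mu=\theta|\hat f_{r-1}|$, both $\gamma$ and $\gamma'$ lie in $[\mu,\mu+\operatorname{osc}(f)]$. Hence $\gamma/\gamma'\ge\eta/(1+\eta)\ge\eta/2$. □

**Theorem 5** *We have*
$$W_{\rm one}\lesssim N\min\{N,\ln(2/\eta)\},\qquad W_{\rm all}\le\min\{9^dN\eta^{-d},\,2^{3^dN}\}.$$
*Furthermore, if $\theta|f^*|\le\varepsilon$, then DIRECT-one satisfies $T(f,\varepsilon)\lesssim\sigma^2$.*

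**Proof** Let $k\ge0$ be the smallest integer with $L3^{-k}/2\le\varepsilon$, so that $3^k\le3L/(2\varepsilon)$. Once all cells have depth at least $k$, some center is $\varepsilon$-optimal. By Lemma 2, this takes at most $(3/2)^dN$ rounds.

The cells divided in round $r$ have depth less than $r$. By Lemma 4 and (1), they have at most $2+\log_3(2/\eta)$ different depths. Thus DIRECT-one satisfies
$$n_r\le1+2d^2r\min\{r,\,2+\log_3(2/\eta)\}, \tag{4}$$
which gives the first bound.

For DIRECT-all, $n_r\le(2d+1)^r$ gives the bound $2^{3^dN}$. Now let $\eta>0$. As long as a cell of depth less than $k$ exists, Lemma 4 shows that the divided cells have size greater than $\eta3^{-k}/2$. The cells they create have all sides at least $\eta3^{-k}/6$. So there are at most $(6\cdot3^k/\eta)^d\le9^dN\eta^{-d}$ cells.

Finally, suppose $\theta|f^*|\le\varepsilon$, so that $b_r\le f^*+\varepsilon$. By Lemmas 2 and 3, every round that starts without an $\varepsilon$-optimal point divides a critical cell. There are at most $34^d\sigma$ such rounds, and (4) with $\eta=0$ completes the proof. □

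### 4.2 Lower Bounds

We first show that a single smooth peak makes the rounds as long as (4) allows. Lemma 7 identifies the constant responsible for each scale around the peak. Lemma 8 adds up the work over the scales, and Theorem 9 hides a higher peak elsewhere.

**Assumption 6** *There are a maximizer $x^*$, constants $0<a\le A$, and an integer $i_0\ge0$ such that $\Delta(x)\ge a\|x-x^*\|^2$ for all $x$, and $\Delta(x)\le A\|x-x^*\|^2$ whenever $\|x-x^*\|\le2\cdot3^{-i_0}$.*

If the assumption holds with $i_0=0$, we call the maximum *non-degenerate*. This is the case for every $C^2$ function whose maximizer is unique and interior and has a non-singular Hessian.

Put $B=(250\sqrt{A/a})^d$. Let $\mathcal P(i,k)$ be the property that every current cell meeting the ball $V_i=\{x:\|x-x^*\|\le3^{-i}\}$ has depth at least $k$. This property is preserved by divisions, and $\mathcal P(i,i+1)$ implies $\mathcal P(i+1,i+1)$.

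**Lemma 7** *Suppose Assumption 6 holds and $k\ge i\ge i_0$. Let $K=24A\,3^{k-2i}$ and $u=f^*+4A\,9^{-i}$. Consider any sequence of divisions starting from a partition that satisfies $\mathcal P(i,k)$. As long as $\mathcal P(i,k+1)$ fails, some current cell has $U_K\ge u$. At most $B3^{d(k-i)}$ cells with $U_K\ge u$ are ever current in this sequence.*

**Proof** Let $\gamma=4A9^{-i}$, so that $K=6\gamma3^k$. If $\mathcal P(i,k+1)$ fails, some cell $C$ of depth $k$ meets $V_i$. Its center is within $2\cdot3^{-i}$ of $x^*$, so $f(C)\ge f^*-\gamma$. Since $Ks(C)>2\gamma$, we get $U_K(C)\ge u$.

Now let a cell of depth $h$ with center $z$ satisfy $U_K\ge u$. Then
$$6\gamma3^{k-h}\ge\gamma+a\|z-x^*\|^2.$$
It follows that $h\le k+1$ and
$$\|z-x^*\|\le w_h3^{-h},\qquad\text{where } w_h=5\sqrt{A/a}\;3^{k-i}\,3^{(h-k)/2}.$$
If $w_h<1/6$, then $h<k$ and the cell contains $x^*$, contradicting $\mathcal P(i,k)$. So $w_h\ge1/6$, and the cell lies within distance $(w_h+\frac12)3^{-h}\le4w_h3^{-h}$ of $x^*$.

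Cells of depth $h$ have volume $3^{-dh-j}$ for some $0\le j<d$, and distinct cells of equal volume have disjoint interiors. The number of such cells of depth $h$ is therefore at most
$$(8w_h)^d\sum_{j<d}3^j\le\tfrac12(24w_h)^d.$$
The sum of these bounds over $h\le k+1$ is a geometric series, and it is at most $1.2\,(208\sqrt{A/a})^d\,3^{d(k-i)}\le B3^{d(k-i)}$. □

**Lemma 8** *Suppose Assumption 6 holds, and run either form of DIRECT. Call an integer $i\ge i_0$ active if $\theta|f^*|\le A9^{-i}$. For active $i$ and $j\ge0$, the property $\mathcal P(i,i+j+1)$ holds after at most $3^{di_0}+Bi+2B3^{dj}$ rounds. Consequently, with $D=6\cdot3^dB$ and $r\ge\max\{D,3^{di_0+1}\}$,*
$$n_r\ge\frac rD\cdot\#\{\text{active } i\le r/D\}. \tag{5}$$

**Proof** For active $i$, the level $u$ of Lemma 7 is at least $b_r$ in every round. By Lemmas 2 and 7, passing from $\mathcal P(i,k)$ to $\mathcal P(i,k+1)$ takes at most $B3^{d(k-i)}$ rounds.

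The property $\mathcal P(i_0,i_0)$ holds after $3^{di_0}$ rounds. All integers between $i_0$ and $i$ are active, so $\mathcal P(i,i)$ holds after at most $Bi$ further rounds. Another $B\sum_{l\le j}3^{dl}\le2B3^{dj}$ rounds give $\mathcal P(i,i+j+1)$.

To prove (5), take the largest $j$ with $2B3^{dj}\le r/3$. Then $3^{dj}>r/D$, and after round $r$ the property $\mathcal P(i,i+j+1)$ holds for every active $i\le r/D$. The ball $V_i$ contains an $i$-cube, and hence $3^{dj}$ cubes of depth $i+j$. By Lemma 1(c), all of them have been divided. Different values of $i$ give different cubes, and each division costs at least one evaluation. □

**Theorem 9** *For every $\theta\in[0,1]$,*
$$W_{\rm one}\gtrsim N\min\{N,\ln(2/\eta)\},\qquad W_{\rm all}\gtrsim\min\{N\eta^{-d},\,2^{N/1944^d}\}.$$

**Proof** Let $k$ be the largest integer with $3^{-k}\ge72\varepsilon/L$. If $k<3$, then $N<1944^d$ and both bounds are trivial. Assume $k\ge3$, and put
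$$J=3^{d(k-2)}>N/1944^d,\qquad r=2J.$$
Let $v=6\eta\varepsilon/\theta$, with $v=0$ if $\eta=0$. Let $o$ be the center of the domain.

*Hiding a peak.* Suppose that $g$ is $(L/2)$-Lipschitz, that $v-2\varepsilon\le g\le g(o)=v$, and that the run on $g$ leaves some $k$-cube undivided after $r$ rounds. By Lemma 1(c), a corner $(k+1)$-cube of it contains no evaluated point. Let $y$ be the center of this smaller cube, let $\rho=3^{-k-1}/2$, and define
$$f(x)=g(x)+4\varepsilon\,(1-\|x-y\|/\rho)_+ .$$
This function is $L$-Lipschitz, and its run agrees with that of $g$ for $r$ rounds. As $f^*\ge v+2\varepsilon$, we have $T(f,\varepsilon)>n_r$. Moreover, $\theta|\hat f_t|\ge\theta v=6\eta\varepsilon\ge\eta\operatorname{osc}(f)$ for all $t$. It remains to find such a $g$ for which $n_r$ is large.

*DIRECT-one.* Take $g(x)=v-\varepsilon\|x-o\|^2$. Each round divides at most one $k$-cube, and $r<3^{dk}$, so one remains undivided. Assumption 6 holds with $a=A=\varepsilon$ and $i_0=0$. Thus $D\lesssim1$, and $i$ is active when $9^i\le1/(6\eta)$. If $r\ge D$ and $\eta<1/36$, then (5) gives
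$$n_r\ge\frac rD\min\Big\{\frac rD,\ \log_9\frac1{6\eta}\Big\}\gtrsim N\min\{N,\ln(2/\eta)\}.$$
Otherwise $\min\{N,\ln(2/\eta)\}\lesssim1$, and $n_r\ge r$ suffices.

*DIRECT-all.* Let $P=[1/3,2/3]^d$. Fix positive numbers $\alpha_1,\dots,\alpha_d$ that are linearly independent over the rationals and have sum at most 1. We first run the algorithm on the discontinuous function $g_0$ that equals $v$ on $P$ and $v-\varepsilon(1+\langle\alpha,x\rangle)$ elsewhere.

The centers of the $3^{d(k-1)}$ $k$-cubes in $[0,1/3]^d$ have distinct values, so at most one of these cubes is divided per round. Since $r<3^{d(k-1)}$, one remains undivided.

After $J$ rounds, all cells have depth at least $k-2\ge1$, and $P$ is a union of cells. Take $K=\varepsilon3^{k-2}$. Cells outside $P$ have $U_K\le v$, so *all* the cells of largest size in $P$ maximize $U_K$. They are potentially optimal as long as their size is at least $\theta v/K=6\eta3^{2-k}$. While this is so, the largest volume of a cell in $P$ falls by a factor of at least 3 per round. After $J$ more rounds, by (1), every cell in $P$ has volume at most $\max\{3^{-J},(6\eta3^{2-k})^d\}$. Therefore
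$$n_r\ge3^{-d}\min\{3^J,\ J(6\eta)^{-d}\},$$
as required.

It remains to replace $g_0$ by a Lipschitz function with the same run. During the first $r$ rounds, the largest size exceeds $3^{-k-1}$ by Lemma 1(c). Values outside $P$ lie in $[v-2\varepsilon,v-\varepsilon]$. By (3), a divided cell with center outside $P$ therefore has at least half the largest size, and so has depth at most $k+1$. A cell with center in $P$ either has depth 0 or lies in $P$.

By Lemma 1(b), every evaluated point outside $P$ is then the center of a $(k+2)$-cube. Its distance from $P$ is at least $3^{-k-2}/2\ge4\varepsilon/L$. Consequently,
$$g(x)=v+\max\Big\{-\varepsilon(1+\langle\alpha,x\rangle),\ -\tfrac L2\operatorname{dist}(x,P)\Big\}$$
agrees with $g_0$ at all evaluated points, and it has the properties needed to hide a peak. □

**Remark 10** *For $\eta=0$, Theorems 5 and 9 show that the worst-case error after $n\ge2$ evaluations is $Ln^{-1/(2d)}$ for DIRECT-one and $L(\ln n)^{-1/d}$ for DIRECT-all, up to absolute constant factors. The lower bound for DIRECT-one uses only the conclusion of Lemma 2 and the fact that at most one cell of each size is divided per round. It therefore also covers rules that select more sizes than the convex hull does, such as those on the Pareto front of size and value, when no depth limit is imposed.*

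### 4.3 Rates for a Fixed Function

Call a point *typical* if, for all large $k$, its distance from every center of a $k$-cube is at least $3^{-k}/k^2$. The points violating this for a given $k$ have volume at most $(2/k^2)^d$, so almost every point is typical by the Borel–Cantelli lemma. Lower bounds on the error need some such condition, since the algorithm might sample the maximizer exactly.

**Theorem 11** *(i) Suppose $\theta f^*=0$ and the maximum is non-degenerate. Then DIRECT-one satisfies $n_r=\Theta(r^2)$ and $e_n\le e^{-\Omega(\sqrt n)}$. If $x^*$ is typical, then $e_n=e^{-\Theta(\sqrt n)}$.*

*(ii) Suppose $\theta f^*\ne0$. Then both forms of DIRECT satisfy $e_n=O(n^{-1/d})$. If the maximum is non-degenerate, then $e_n=O(n^{-2/d})$, and if in addition $x^*$ is typical, then $e_n=\Omega(n^{-2/d}/\ln^4n)$.*

**Proof** In both parts, let $r$ be such that $n_{r-1}\le n<n_r$.

(i) Every $i$ is active, so (4) and (5) give $n_r=\Theta(r^2)$. By Lemma 8 with $j=0$, the cells containing $x^*$ have depth $\Omega(r)$ after round $r-1$. This gives the upper bound. By Lemma 1(b), all points evaluated in $r$ rounds are centers of $r$-cubes. Hence $e_n\ge a9^{-r}/r^4$ for typical $x^*$ and large $r$.

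(ii) We may assume that $f$ is not constant. Since $\hat f_r\to f^*$, Lemma 4 applies with some fixed $\eta>0$ in all but finitely many rounds. Let $s$ be the largest size at the start of round $r$. This quantity is non-increasing in $r$ and tends to zero. For large $r$, it follows that all cells have all sides at least $\eta s/6$ at the end of round $r$. Thus
$$s^{-d}\le n_{r-1}\le n<n_r\le(6/(\eta s))^d,$$
and $s=\Theta(n^{-1/d})$. Some evaluated point is within $\frac32s$ of a maximizer, which gives both upper bounds. All evaluated points are centers of $k$-cubes for some $k$ with $3^{-k}=\Theta(s)$, which gives the lower bound. □

The hard functions of Theorem 9 depend on the accuracy. The next result, proved in Appendix B, shows that without a margin the slow rates also occur for a single function.

**Theorem 12** *Let $\theta=0$, and let $\beta_n\to0$ be any positive sequence. For DIRECT-one there is a 1-Lipschitz function with $e_n\ge\beta_nn^{-1/(2d)}$ for infinitely many $n$. For DIRECT-all there is one with $e_n\ge\beta_n(\ln n)^{-1/d}$ for infinitely many $n$.*

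## 5. An Optimal Schedule of Constants

The long rounds in Lemma 8 are caused by very small constants, but the same constants are responsible for fast local convergence. The algorithm Sweep, shown in Figure 2, serves the plausible Lipschitz constants together and the small constants one at a time.

Its ingredients have precedents. A geometric grid of parameters is used by Grill, Valko, and Munos (2015), and the observed slope is used by Malherbe and Vayatis (2017), among others. The sequence $K_t$ is modeled on the restart schedule of Luby, Sinclair, and Zuckerman (1993).

> For $t=w(2q+1)$, where $w$ is a power of two and $q\ge0$ is an integer, let $K_t=3^{\,w-\lfloor q/w\rfloor}$.
>
> **Initialization:** Evaluate the center of $[0,1]^d$ and set $t=0$.
>
> For each round $r=1,2,\dots$
>
> (a) Let $\hat L$ be the largest slope $|f(x)-f(y)|/\|x-y\|$ between evaluated points, or 0 if there is only one point.
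>
> (b) If $\hat L=0$, select one largest cell. Otherwise select the maximizers of $U_K$ for $K=3\cdot2^j\hat L$, $j=0,1,\dots$, keeping one of each size. Divide the selected cells, and let $m_r$ be their number.
>
> (c) Repeat $m_r$ times: increase $t$ by one, divide a largest cell, divide a maximizer of $U_{6\hat L}$, and divide a maximizer of $U_{K_t}$.

Figure 2: The Sweep algorithm.

**Theorem 13** *For every non-constant Lipschitz function and every $\varepsilon\le L$, Sweep satisfies*
$$T(f,\varepsilon)\lesssim\min\{N,\ \sigma\ln(2+\sigma)\}.$$
*Furthermore, $\limsup_{\varepsilon\to0}T(f,\varepsilon)/\sigma(f,\varepsilon)\lesssim1$. If the maximum is non-degenerate, then $e_n\le e^{-\Omega(n)}$.*

**Proof** We first bound $m_r$. Suppose the round starts with $n$ cells and $\hat L>0$. By (1), the largest size $s$ is at least $n^{-1/d}$. Any smaller size $s'$ satisfies $s-s'\ge s/(3d)$. This is clear for longest sides, and for diagonals it follows from $s^2-s'^2\ge8s^2/(9d)$. Observed values differ by less than $\hat L$. So for $2^j\ge dn^{1/d}$, the maximizers in step (b) have the largest size. Hence
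$$m_r\le2+\log_2(dn_{r-1}). \tag{6}$$

If the first evaluation is $\varepsilon$-optimal, there is nothing to bound. Otherwise, let the first $\varepsilon$-optimal point be evaluated in round $R$, and put $M=\sum_{r<R}m_r$. Round $r$ costs at most $8dm_r$ evaluations, and $m_R\le n_{R-1}$. Thus
$$T(f,\varepsilon)\le(1+8d)(1+8dM). \tag{7}$$

Before round $R$, step (c) divides a largest cell $M$ times. Each of these cells has depth less than the integer $k$ in the proof of Theorem 5, so $M\lesssim N$ by Lemma 1(a).

If $\hat L>0$, then one of the constants in step (b) lies in $[3L,6L]$, because $\hat L\le L$. If $\hat L=0$, a largest cell maximizes every $U_K$. By Lemma 3, each of the first $R$ rounds therefore divides a critical cell, and $R\le34^d\sigma$. With (6), this gives
$$M\le34^d\sigma\,\big(2+\log_2(d+8d^2M)\big),$$
so $M\lesssim\sigma\ln(2+\sigma)$. The first claim follows from (7).

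The evaluated points become dense, so $\hat L\ge L/2$ after some round $r_0$ that does not depend on $\varepsilon$. In the rounds strictly between $r_0$ and $R$, each maximizer of $U_{6\hat L}$ in step (c) is critical. Therefore $M\le n_{r_0}+34^d\sigma$. As $\Delta(x)\le L\|x-x^*\|$ for a maximizer $x^*$, the integral $\sigma$ tends to infinity as $\varepsilon\to0$. This proves the second claim.

For the last claim, increase $A$ so that $24A=3^p$ for an integer $p$, and fix a power of two $w\ge\max\{p,B\}$. For each $i\ge0$, consider the $w$ indices $t=w(2q+1)$ with $\lfloor q/w\rfloor=w-p+i$. They all have $K_t=24A\,3^{-i}$, and they are at most $2w^2(w-p+i+1)$. These groups of indices occur in increasing order of $i$.

By Lemma 7 with $k=i$, the $i$th group turns $\mathcal P(i,i)$ into $\mathcal P(i+1,i+1)$. The cells containing $x^*$ therefore have depth $\Omega(t)$. As in (7), $t=\Omega(n)$, and so $e_n\le e^{-\Omega(n)}$. □

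With a known constant, $T(f,\varepsilon)\lesssim\sigma$ is attainable by Lemma 3. The next theorem shows that, without it, no uniform bound of smaller order than $\sigma\ln\sigma$ is possible.

**Theorem 14** *Let $m\ge1$ be an integer and $\varepsilon=9^{-m}$. For every algorithm, possibly randomized, that is given $\varepsilon$ but not the Lipschitz constant, there is a Lipschitz function with $\sigma(f,\varepsilon)\lesssim3^{dm}$ such that $T(f,\varepsilon)>m3^{dm}/2$ with probability at least $1/2$.*

**Proof** Let $g(x)=-\|x\|^2$, which is 2-Lipschitz. For $i=1,\dots,m$, split $[2\cdot3^{-i-1},3^{-i}]^d$ into $3^{dm}$ equal cubes. This gives $m3^{dm}$ cubes with disjoint interiors. For such a cube $H$, with index $i$ and center $y$, define
$$f_H(x)=g(x)+(3\cdot9^{-i}-\lambda\|x-y\|)_+,\qquad\lambda=18\cdot3^{m-i}.$$
This function equals $g$ outside the interior of $H$, and its Lipschitz constant is at most $2\lambda$. Its maximum is $f_H(y)\ge2\cdot9^{-i}$, so all its $\varepsilon$-optimal points lie in the interior of $H$.

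Outside $H$ we have $\Delta(x)\ge9^{-i}+\|x\|^2$. The contribution of this region to $\sigma$ is at most
$$(2\lambda)^d3^{id}\int_{[0,\infty)^d}(1+\|u\|^2)^{-d}\,du\le2\cdot36^d\,3^{dm}.$$
Inside $H$ we have $\Delta(x)\ge\lambda\|x-y\|/2$. The contribution of $H$ is at most $8^dd\ln(1+\lambda/(2\varepsilon))\lesssim m$. Thus $\sigma(f_H,\varepsilon)\lesssim3^{dm}$.

Run the algorithm on $g$ for $\lfloor m3^{dm}/2\rfloor$ evaluations. By averaging, the interior of some $H$ is missed with probability at least $1/2$. On that event the run on $f_H$ is the same, and it contains no $\varepsilon$-optimal point. □

## 6. Conclusions

We determined the worst-case cost of DIRECT. It is quadratic in the cost of grid search when ties are broken, and exponential when they are not. A relative margin $\eta$ reduces the overhead to $\ln(2/\eta)$ and $\eta^{-d}$, respectively, but gives up fast convergence at smooth maxima. Neither loss is forced by ignorance of the Lipschitz constant, whose price is a factor logarithmic in $\sigma$.

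The results have limitations. The constants have not been optimized, and the bounds match only up to factors $c^d$, which appear in the exponent in the exponential regime. Exact arithmetic is assumed. An implementation with a smallest cell size has boundedly many depths, which caps the overhead much as a margin does. Finally, we have not tested Sweep experimentally, and its behavior at small budgets remains to be studied.

## Appendix A. Proof of Lemma 1

Cells arise by repeated subdivision, and each new cell has at most a third of the volume of its parent. This gives the first statement of (a). A cell of depth less than $k$ has volume $3^{-l}$ for some $l<dk$, and at most $3^l$ cells have this volume. Summing over $l$ gives the second statement.

For (b), a division trisects only longest sides, each at most once. A cell with all sides at least $3^{-k}$ is a block of $k$-cubes with an odd number of them in each direction, so its center is the center of one of them.

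For (c), note that dividing a cell of depth $h$ produces only cells of depth $h$ and $(h+1)$-cubes. Hence a cell of depth at least $k$ is a $k$-cube or descends from one. Let $G$ be an undivided $k$-cube, and let $C$ be a current cell whose interior meets $G$. If $C$ has depth at least $k$, then $C=G$. Otherwise $C$ is a union of $k$-cubes and contains $G$. The only evaluated point in $C$ is its center, which is the center of a $k$-cube by (b). □

## Appendix B. Proof of Theorem 12

Let $\psi(n)=n^{-1/(2d)}$ for DIRECT-one and $\psi(n)=(\ln n)^{-1/d}$ for DIRECT-all. We construct 1-Lipschitz functions $f_0\le f_1\le\cdots$, nested grid cubes $Q_0\supset Q_1\supset\cdots$, and integers $0=\nu_0<\nu_1<\cdots$ such that:

- $f_m$ equals its maximum on all of $Q_m$, and $f_{m+1}=f_m$ outside $Q_m$;
- for $m\ge1$, the first $\nu_m$ evaluations of the run on $f_m$ avoid $Q_m$ and have error at least $\beta_{\nu_m}\psi(\nu_m)$.

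The limit of the $f_m$ is then 1-Lipschitz, agrees with $f_m$ outside $Q_m$, and has maximum at least that of $f_m$. It therefore has the required property.

Start with $f_0=0$ and $Q_0=[0,1]^d$. Suppose $Q_m$ is an $i$-cube with center $z$, and let $v=\max f_m$. We choose a 1-Lipschitz function $0\le\varphi\le1/2$ that vanishes outside the interior of $Q_m$, and a grid cube $Q\subseteq Q_m$.

For DIRECT-one, let $\rho=3^{-i}/2$, $\varphi(x)=(\rho^2-\|x-z\|^2)_+$, and $Q=Q_m$.

For DIRECT-all, let $P=\prod_lP_l$ be the middle $(i+1)$-cube of $Q_m$. With $\alpha$ as in the proof of Theorem 9, let
$$\varphi(x)=\Big(3^{-i-1}\min_l\alpha_l-\sum_l\alpha_l\operatorname{dist}(x_l,P_l)\Big)_+ .$$
Let $Q$ be a grid cube whose highest corner is the lowest corner of $P$, small enough that $\varphi>0$ on $Q$. Then $\varphi$ is affine on $Q$ with gradient $\alpha$, so it is injective on the rational points of $Q$.

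For large $k$, put $\delta=3^{-k-2}$ and $g=f_m+\delta\varphi$. This function is 1-Lipschitz because $f_m$ is constant on $Q_m$. Let $r$ be one less than the number of $k$-cubes in $Q$. The run on $g$ divides at most one of these cubes per round, so one is undivided after $r$ rounds. Let $H$ be a corner $(k+1)$-cube of it, let $Q_{m+1}$ be the middle $(k+2)$-cube of $H$, and define
$$f_{m+1}(x)=\max\{g(x),\ v+\delta-\operatorname{dist}(x,Q_{m+1})\}.$$
Outside $H$, the second term equals $v-\operatorname{dist}(x,H)\le f_m(x)$, so $f_{m+1}=g$ there. By Lemma 1(c), the runs on $f_{m+1}$ and $g$ agree for $r$ rounds and avoid $H$. Their values are at most $v+\delta/2$, while $\max f_{m+1}=v+\delta$. We set $\nu_{m+1}=n_r$.

It remains to bound $n_r$ from below as $k\to\infty$, with constants independent of $k$. Note that $r=\Theta(3^{dk})$.

For DIRECT-one, $g$ satisfies Assumption 6 with $A=\delta$, $a=\delta\rho^2$, and $i_0=i+2$. The ratio $A/a$ does not depend on $k$, so (5) gives $n_r=\Omega(r^2)$.

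For DIRECT-all, the set of maximizers of $g$ is $P$, which is a union of cells after $3^{d(i+1)}$ rounds. From then on, the largest cells in $P$ maximize $U_K$ for small $K>0$. Since $\theta=0$, all of them are divided in each round. The largest volume in $P$ thus falls by a factor of at least 3 per round, and $\ln n_r=\Omega(r)$.

In both cases $\psi(n_r)=O(\delta)$ and $n_r\to\infty$. For large $k$ we therefore have $\nu_{m+1}>\nu_m$ and $\delta/2\ge\beta_{\nu_{m+1}}\psi(\nu_{m+1})$. □
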